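# Lower bounds and a critical batch size for inversion-free least squares variational inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Fay, Chopin and Barthelmé proposed two Gaussian versions of least squares variational inference, LSVI-FC and LSVI-MF, which avoid inverting the Fisher matrix. They left their convergence open. We prove limits on any such guarantee in large dimension $d$, for batches of $N\ge d$ draws and log-concave targets $\pi\le1$ of bounded condition number. From an overdispersed start, LSVI-FC needs $\Omega(d^3)$ evaluations and LSVI-MF needs $\Omega(d^2/\log^2d)$, under every step-size rule. If $N$ is below these orders and constant or harmonic steps are used with backtracking, the Kullback–Leibler error grows exponentially over any polynomial horizon, even when the algorithm starts at the optimum. For LSVI-FC on Gaussian targets we locate the transition exactly. If the step size $\varepsilon$ is small and constant and $\mathbb E_{\bar\pi}[-\log\pi]$ is proportional to $d$, the critical batch size is $\varepsilon d^2\,\mathbb E_{\bar\pi}[-\log\pi]$. Merely normalising the target can therefore turn a stable run into an explosive one.

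## 1 Introduction

Let $\pi=e^f$ be an unnormalised density on $\mathbb R^d$ and $\bar\pi$ its normalisation. Least squares variational inference (LSVI, [1]) minimises $\mathrm{KL}(q\mid\bar\pi)$ over an exponential family by repeatedly regressing $f$ on the sufficient statistic, following [2].

For Gaussian families, [1] works in an orthonormal basis and replaces the empirical Gram matrix by its expectation, the identity. For fixed $N$, an iteration then costs $O(d^3)$ in the full-covariance case (LSVI-FC) and $O(d)$ in the mean-field case (LSVI-MF). The convergence theorem of [1] covers only the generic algorithm, which keeps the inversion. We ask how much of the saving survives once $N$ is large enough for the method to work.

It is known that using the exact Fisher matrix can increase the variance [2], and that score-function estimators are sensitive to constants added to $f$ [3, 4]. These are facts about one iteration. They do not say whether the iterates remain stable, or whether better step sizes can compensate.

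Existing guarantees for stochastic natural gradient methods concern other estimators or projected iterates [5, 6, 7]. Among lower bounds, [8] shows that Gaussian variational inference needs $\kappa^{1-o(1)}$ queries at condition number $\kappa$, in dimension polylogarithmic in $\kappa$. The cost of one natural gradient step with an estimated Fisher matrix is studied in [9]. Here $\kappa$ is fixed, the Fisher matrix is known, and the dimension grows. To our knowledge, no batch-size threshold for these iterations was known.

### 1.1 Outline and contributions

Section 2 writes both algorithms as a multiplicative recursion on the precision matrix and states the standing assumptions. Section 3 proves a lower bound on the number of evaluations that holds for every step-size rule. It then shows that the schedules of [1] are explosive when $N$ is too small. For LSVI-FC with $N$ below a small multiple of $d^2$, this persists under the variance control of [1] and, on Gaussian targets, under any baseline chosen before the batch is drawn. Section 4 gives the exact threshold for Gaussian targets. Section 5 lists limitations. Proofs are in Appendix B.

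## 2 Inversion-free LSVI

Let the current approximation be $N(\mu,\Sigma)$, with Cholesky factor $C$. Draw $Z_1,\dots,Z_N\sim N(0,I)$ independently and set
$$W_i=-f(\mu+CZ_i),\qquad g=\frac1N\sum_iW_iZ_i,\qquad H=\frac1N\sum_iW_iY_i .$$
For LSVI-FC, $Y_i=Z_iZ_i^\top-I$. For LSVI-MF, $Y_i$ is the diagonal part of that matrix.

The quadratic fitted by Algorithms 2 and 3 of [1] is $z\mapsto-g^\top z-\frac12z^\top Hz$, up to a constant. Averaging it with $-\frac12|z|^2$, with weights $\varepsilon$ and $1-\varepsilon$, gives the next iterate:
$$\Sigma_+^{-1}=C^{-\top}\{I+\varepsilon(H-I)\}C^{-1},\qquad \mu_+=\mu-\varepsilon\Sigma_+C^{-\top}g .\tag{1}$$

A *step-size rule* is any choice of $\varepsilon>0$ with $I+\varepsilon(H-I)\succ0$. It may depend on the target, the past and the current draws. *Backtracking* halves a nominal step $\varepsilon'_t\le1$ until this condition holds. It is Algorithm 4 of [1] with $u=\infty$.

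**Assumption 2.1.** We have $N\ge d$, $f\le0$, $f\in C^2$, and $P\preceq-\nabla^2f\preceq\kappa P$ for a matrix $P\succ0$. For LSVI-MF, $P$ is diagonal.

The sign condition holds, for instance, when $\pi$ is a likelihood for discrete data times an unnormalised Gaussian prior.

Let $q_t=N(\mu_t,\Sigma_t)$ be the iterates, $\mathcal Q$ the variational family, and
$$\Delta_t=\mathrm{KL}(q_t\mid\bar\pi)-\min_{q\in\mathcal Q}\mathrm{KL}(q\mid\bar\pi),\qquad \mathcal L_t=\log\det(P\Sigma_t).$$
Thus $\mathcal L_t$ is twice the entropy of $q_t$, up to a constant.

**Proposition 2.2.** Under Assumption 2.1, $\Delta_t\ge\frac d2\big(e^{\mathcal L_t/(2d)}-1\big)_+^2$. The optimal approximation has $-d\log\kappa\le\mathcal L\le0$.

In words, linear growth of the entropy forces exponential growth of the error.

We say that a statement holds *over polynomial horizons* if, for each fixed $R$ and all large $d$, it holds simultaneously for all $t\le d^R$ with probability at least $1-d^{-R}$. How large $d$ must be depends only on $R$, $\kappa$ and the parameters declared fixed. We use the following notation.

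| | $p=\mathbb E\lVert Y_i\rVert_F^2$ | $N_\star$ |
|---|---|---|
| LSVI-FC | $d(d+1)$ | $d^3$ |
| LSVI-MF | $2d$ | $d^2/\log^2d$ |

## 3 Lower bounds for the practical algorithms

### 3.1 Arbitrary step sizes

**Theorem 3.1 (Cost under every step-size rule).** Under Assumption 2.1, there are $c,K_0>0$, depending only on $\kappa$, such that the following hold over polynomial horizons for every step-size rule.

1. If $N\le cN_\star$, then $\mathcal L_0-\mathcal L_t\le K_0\,(tN/p+\sqrt d)$.
2. If $\Sigma_0\succeq9P^{-1}$, then $\Delta_t\ge d/2$ as long as the number of evaluations satisfies $tN\le cN_\star$.

Each evaluation thus removes $O(1/p)$ nats of entropy. For LSVI-FC the order $d^3$ is attained. With $f=-|x|^2/2$ and $q_0=N(0,9I)$, one unit step with $N$ a large multiple of $d^3$ gives $\Delta_1\le d/100$ with probability tending to one (Appendix B.4).

**Remark 3.2.** As written in [1], the algorithms form a statistic with $\Theta(p)$ entries for each draw. The arithmetic cost in item 2 is therefore $\Omega(d^5)$ for LSVI-FC and $\Omega(d^3/\log^2d)$ for LSVI-MF. By comparison, generic LSVI recovers a target that lies in the family exactly, from $\Theta(p)$ evaluations and in $O(p^3)$ operations. On such targets, avoiding the inversion saves at most a factor $O(\log^2d)$ in the mean-field case.

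### 3.2 Backtracking and variance control

With the schedules of [1], small batches make the iterates move away from the target.

**Theorem 3.3 (Explosion).** Under Assumption 2.1, let $\mathcal L_0\ge-d\log\kappa$, which includes starting at the optimum. There is $c>0$, depending only on $\kappa$, such that the following hold over polynomial horizons.

1. Fix $\underline\varepsilon\in(0,1]$. Run either algorithm with backtracking and nominal steps $\varepsilon_t'\ge\underline\varepsilon/(t+1)$. If $N\le c\,\underline\varepsilon^2N_\star$, then
$$\mathcal L_{t+1}\ge\mathcal L_t+d/\log^5d .$$
2. Fix $u>0$. Run LSVI-FC with nominal step $1$ and Algorithm 4 of [1], that is, backtracking followed by variance control at level $u$. If $N\le c\,u\,d^2$, then
$$\mathcal L_{t+1}\ge\mathcal L_t+1/\log^5d .$$

Item 1 covers constant steps and the harmonic steps of the convergence theorem in [1]. It applies to Gaussian targets in the family, which satisfy the relative smoothness and convexity assumptions of that theorem with both constants equal to one.

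A natural remedy is to subtract a baseline from $f$. This cannot bring the requirement below the order of the number of parameters.

**Proposition 3.4 (Baselines).** Run LSVI-FC with $N\ge d$ on a Gaussian target with precision $P$. At iteration $t$, replace $f$ by $f-a_t$, where $a_t\in\mathbb R$ is chosen before the batch is drawn; for example, $a_t=\mathbb E_{q_t}[f]$. Then Theorem 3.1(2) and Theorem 3.3(1) hold with $\kappa=1$ and $N_\star=d^2$.

## 4 Gaussian targets

Let $f\le0$ be a Gaussian log-density up to an additive constant. Put
$$\mathcal E=\mathbb E_{\bar\pi}[-f]=d/2-\max f .$$

**Theorem 4.1 (Critical batch size).** Fix $\beta\ge1/2$ and $\alpha>0$ with $\alpha\ne1$. There is $\varepsilon_0(\alpha,\beta)>0$ with the following property. Fix $\varepsilon\in(0,\varepsilon_0]$, suppose that $\mathcal E=\beta d$, and run LSVI-FC with backtracking, nominal step $\varepsilon$ and
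$$N=\lceil\alpha\,\varepsilon\,d^2\,\mathcal E\rceil .$$
Then, over polynomial horizons:

1. If $\alpha>1$ and $q_0=\bar\pi$, no step is halved and $\mathrm{KL}(q_t\mid\bar\pi)\le\mathcal E$.
2. If $\alpha<1$, then $\mathcal L_{t+1}\ge\mathcal L_t+(1-\alpha)\varepsilon\mathcal E$ from every initialisation. In particular, if $q_0=\bar\pi$,
$$\mathrm{KL}(q_t\mid\bar\pi)\ge\tfrac d2\big(e^{(1-\alpha)\beta\varepsilon t/2}-1\big)^2 .$$

For example, take $N=\lceil\varepsilon d^3\rceil$ and start at the target $N(0,I)$. If the user supplies $f=-|x|^2/2$, then $\alpha=2$ and the run is stable. If the user supplies the normalised log-density, then $\alpha=2/\log(2\pi e)<1$ and the run explodes. The normalised iterates of exact LSVI are the same in both cases.

Here is the informal reason for the constant. Take $\bar\pi=N(0,I)$ and write $w\approx\mathbb E_{q_t}[-f]$. The matrix $H$ is unbiased, but $\log\det$ is concave. The noise therefore adds about $\varepsilon^2w^2d^2/(2N)$ to $\mathcal L_t$ at each step, while the signal removes about $2\varepsilon(w-\mathcal E)$. A wider approximation has a larger $w$, and hence more noise. The two terms can balance only if $N\ge\varepsilon d^2\mathcal E$.

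**Remark 4.2.** The drift of a log-determinant under unbiased linear updates is familiar from evolution strategies [10]. At a fixed noise level, (1) resembles the matrix Kesten recursion, whose large-dimensional resolvent equation is derived in [11]. In our setting the noise level depends on the state. Item 1 is proved by a maximum principle for a nonlinear function of the resolvent, which controls this feedback up to the threshold.

## 5 Limitations

The bounds concern the iteration (1), not all gradient-free methods. They do not cover generic LSVI, baselines computed from the current batch, or the second-order and exponential updates of [12, 13].

The results are asymptotic in $d$, assume $N\ge d$, and describe polynomial horizons. They do not contradict the experiments of [1]. The exact constant is proved only for LSVI-FC on Gaussian targets. We do not claim that the logarithms, or the range of $N$ in Theorem 3.3(2), are optimal.

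## A Notations

We write $\|\cdot\|$ for the operator norm and $\langle\cdot,\cdot\rangle$ for the Frobenius product. Within one iteration, probabilities are conditional on the past.

We write $X=O_*(a)$ if $\|X\|_{L^n}\le K_na$ for every $n\ge2$, where $K_n$ depends only on $n$, $\kappa$ and the fixed parameters. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-n})$ for every $n$, uniformly in the current state. By Markov's inequality, $X=O_*(a)$ implies $|X|\le d^\gamma a$ w.o.p. for each fixed $\gamma>0$. By a union bound, one-step statements that hold w.o.p. hold over polynomial horizons.

We use two standard inequalities, for $n\ge2$.

- *Hypercontractivity.* A polynomial $U$ of degree at most two in Gaussian variables satisfies $\|U\|_{L^n}\le n\|U\|_{L^2}$.
- *Burkholder's inequality.* Martingale differences $\xi_i$ in a Hilbert space satisfy $\|\sum_i\xi_i\|_{L^n}\le K_n(\sum_i\|\xi_i\|_{L^n}^2)^{1/2}$.

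## B Proofs

### B.1 Reduction and proof of Proposition 2.2

Substitute $x=x_0+\mathrm{Chol}(P^{-1})x'$, where $x_0$ is the mode. This maps Cholesky factors to Cholesky factors and leaves $g$, $H$, the step sizes and the divergences unchanged. We may therefore assume that $P=I$ and that $V=-f$ has its minimum $V_0\ge0$ at the origin.

Up to a constant, the objective is $\mathbb EV(\mu+CZ)-\log\det C$. It is $1$-strongly convex in $(\mu,C)$, for $C$ triangular or diagonal with positive diagonal [14].

At its minimiser, $\Sigma_*^{-1}$ equals $\mathbb E\nabla^2V$ or its diagonal part. Hence $\kappa^{-1}I\preceq\Sigma_*\preceq I$, and
$$\Delta\ge\tfrac12\|C-C_*\|_F^2\ge\tfrac12(\sqrt{\operatorname{tr}\Sigma}-\sqrt d)_+^2 .$$
Finally, $\operatorname{tr}\Sigma\ge de^{\mathcal L/d}$. ∎

### B.2 The noise in one iteration

Put
$$w=\|W_1\|_{L^2},\qquad A=\mathbb EH,\qquad T=\operatorname{tr}A,\qquad \Xi=H-A .$$
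By Gaussian integration by parts, $A$ is $C^\top\mathbb E[\nabla^2V]C$ or its diagonal part.

The polynomial $U=V_0+\frac12|\mu+CZ_1|^2$ satisfies $0\le U\le W_1\le\kappa U$. Consequently,
$$\|W_1\|_{L^n}\le\kappa nw,\qquad A\succ0,\qquad \operatorname{tr}\Sigma\le T\le\kappa\operatorname{tr}\Sigma\le2\kappa w .\tag{2}$$
For a deterministic matrix $B$, we have $\|\langle Y_1,B\rangle\|_{L^2}\le\sqrt2\|B\|_F$. By Cauchy–Schwarz,
$$\|A\|_F\le\sqrt2\,w .\tag{3}$$

**Lemma B.1.** Let $d\le N\le d^4$.

(a) For deterministic $B$, $\langle\Xi,B\rangle=O_*(w\|B\|_F/\sqrt N)$. Also, $g-\mathbb Eg=O_*(w\sqrt{d/N})$.

(b) $\|\Xi\|_F^2=(w^2p/N)\{1+O_*(d^{-1/2})\}$.

(c) For LSVI-FC and deterministic $0\preceq B_1,B_2\preceq I$,
$$\operatorname{tr}(B_1\Xi B_2\Xi)=(w^2/N)\{\operatorname{tr}B_1\operatorname{tr}B_2+O_*(d^{3/2})\}.$$

(d) There is $K=K(\kappa)\ge2$ such that $\|\Xi\|\le w\sqrt{\ell/N}$ w.o.p. Here $\ell=K(d+d^2\log^4d/N)$ for LSVI-FC and $\ell=K\log^2d$ for LSVI-MF.

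*Proof.* Let $J_i=W_iY_i-A$ and $S_i=J_1+\dots+J_i$. By (2), (3) and Hölder's inequality,
$$\langle J_i,B\rangle=O_*(w\|B\|_F),\qquad\|J_i\|_F=O_*(w\sqrt p),\qquad W_iZ_i=O_*(w\sqrt d).$$
Burkholder's inequality gives (a), and also $\|S_i\|_F=O_*(w\sqrt{Np})$.

For (b) and (c), define $[J,J']=\operatorname{tr}(B_1JB_2J')$ on symmetric matrices, taking $B_1=B_2=I$ in (b). Then
$$N^2[\Xi,\Xi]=\sum_i[J_i,J_i]+2\sum_i[J_i,S_{i-1}].$$
The first sum is $N\,\mathbb E[J_1,J_1]+O_*(\sqrt Nw^2p)$. The second is a martingale with increments $O_*(w^2\sqrt{Np})$, so it is $O_*(Nw^2\sqrt p)$. Since $N,p\ge d$, and using (3),
$$N[\Xi,\Xi]=\mathbb E\big(W_1^2[Y_1,Y_1]\big)+O_*(w^2p/\sqrt d).$$
For both algorithms, $\|Y_1\|_F^2=p+O_*(p/\sqrt d)$, which proves (b). For LSVI-FC,
$$[Y_1,Y_1]=(Z_1^\top B_1Z_1)(Z_1^\top B_2Z_1)+O_*(d)=\operatorname{tr}B_1\operatorname{tr}B_2+O_*(d^{3/2}),$$
which proves (c).

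For (d), let $\tilde W_i=W_i\mathbf 1\{|W_i|\le w\log^2d\}$. By (2), $\tilde W_i=W_i$ for all $i$ w.o.p. The truncation changes $\mathbb EH$ by $O(wd^{-n})$ for every $n$.

For a unit vector $e$, put $\xi_i=\tilde W_i\{(e^\top Z_i)^2-1\}$. For integers $n\ge2$,
$$\mathbb E|\xi_i|^n\le(w\log^2d)^{n-2}\,\|W_1\|_{L^4}^2\,\|(e^\top Z_1)^2-1\|_{L^{2n}}^n\le n!\,K'w^2(K'w\log^2d)^{n-2}.$$
By Bernstein's inequality, with probability at least $1-2e^{-x}$,
$$\Big|\frac1N\sum_i(\xi_i-\mathbb E\xi_i)\Big|\le K''w\Big(\sqrt{x/N}+x\log^2d/N\Big).$$
For LSVI-FC, take $x=3d$ and a union bound over a $\frac14$-net of the sphere with at most $9^d$ points. For LSVI-MF, take $x=\log^2d$ and the $d$ coordinate vectors. ∎

Set $\zeta=w\sqrt{\ell/N}$ and $r=p/\ell$, so that $\zeta^2r=w^2p/N$. For large $d$, the definitions give
$$\frac d{2K\log^4d}\le r\le d,\qquad\Big(\frac w{\zeta r}\Big)^2=\frac N{pr}\le K\frac N{N_\star}+o(1/d).\tag{4}$$
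By Lemma B.1, w.o.p.,
$$|\operatorname{tr}\Xi|\le\frac{wd^{3/4}}{\sqrt N}=o(\zeta r),\qquad\|\Xi\|_F^2\ge(1-d^{-1/4})\zeta^2r,\qquad\|\Xi\|\le\zeta .\tag{5}$$
We work on this event from now on. Since $H-I\succ-(1+\zeta)I$, backtracking from $\varepsilon'$ returns a step
$$\varepsilon\ge\min\{\varepsilon',\,1/(2+2\zeta)\}.\tag{6}$$

### B.3 The entropy inequality

The next bound is deterministic. This is why the step size may depend on the current draws.

**Lemma B.2.** Suppose that $\|\Xi\|\le\zeta$ and $M=I+\varepsilon(H-I)\succ0$. For $\delta\in(0,\frac14]$,
$$\mathcal L_+-\mathcal L\ge\varepsilon\Big\{(1-\delta)d-(1+\delta)T-\operatorname{tr}\Xi+(\tfrac12-\delta)\min(\varepsilon,\delta/\zeta)\|\Xi\|_F^2\Big\}.$$

*Proof.* By (1), $\mathcal L_+-\mathcal L=-\log\det M$. Let $\theta=\min(\varepsilon,\delta/\zeta)$ and $S=I-\theta\Xi$. The eigenvalues of $S$ lie in $[1-\delta,1+\delta]$.

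The inequality $\log\det(SM)\le\operatorname{tr}(SM)-d$ gives
$$-\log\det M\ge(\log\det S-\operatorname{tr}S+d)+\varepsilon\{\operatorname{tr}S-\operatorname{tr}(SA)-\operatorname{tr}\Xi+\theta\|\Xi\|_F^2\}.$$
The first bracket is at least
$$-\frac{\theta^2\|\Xi\|_F^2}{2(1-\delta)}\ge-(\tfrac12+\delta)\,\varepsilon\theta\|\Xi\|_F^2 .$$
Moreover, $\operatorname{tr}S\ge(1-\delta)d$ and $\operatorname{tr}(SA)\le(1+\delta)T$. ∎

Take $\delta=\frac14$ and write $b=\frac54T+|\operatorname{tr}\Xi|$. On the event (5),
$$\mathcal L_+-\mathcal L\ge\varepsilon\Big\{-b+\tfrac18\min\Big(\varepsilon,\frac1{4\zeta}\Big)\zeta^2r\Big\}.\tag{7}$$
If $N\le c\,\underline\varepsilon^2N_\star$ with $c=c(\kappa)$ small, then (2) and (4) give, for large $d$,
$$T\le\frac{\underline\varepsilon\,\zeta r}{256\,\kappa}.\tag{8}$$
Together with (5), this yields $b\le\zeta r/64$. By (7),
$$\varepsilon\ge\frac1{4\zeta}\quad\Longrightarrow\quad\mathcal L_+-\mathcal L\ge\frac r{256}.\tag{9}$$

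### B.4 Proof of Theorem 3.1

Use (8) with $\underline\varepsilon=1$. By (9), $\mathcal L$ can decrease only if $\varepsilon<1/(4\zeta)$. In that case, (7) gives
$$\mathcal L-\mathcal L_+\le\varepsilon b-\tfrac18\varepsilon^2\zeta^2r\le\frac{2b^2N}{w^2p}\le\frac{25}4\,\frac{T^2}{w^2}\,\frac Np+4\chi\,\frac dp,\qquad\chi=\frac{N(\operatorname{tr}\Xi)^2}{w^2d}.\tag{10}$$

By Lemma B.1(a), $\chi=O_*(1)$ conditionally on the past. By Burkholder's inequality, the sum of its first $t$ values is $O(t)+O_*(\sqrt t)$. This is $O(t+d^{1/4}\sqrt t)=O(t+\sqrt d)$ w.o.p. Summing (10) and using $T\le2\kappa w$, $d\le N$ and $d\le p$ proves item 1.

For item 2, note that $\mathcal L_0\ge d\log9$ and $N_\star/p\le d$. Decrease $c$ so that $K_0c\le\frac12$. If $t\ge1$ and $tN\le cN_\star$, item 1 applies and gives
$$\mathcal L_t\ge d\log9-d/2-K_0\sqrt d\ge d\log4 .$$
The same bound is immediate for $t=0$. Proposition 2.2 gives $\Delta_t\ge d/2$. ∎

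For the matching example, $A=9I$, $\mathbb Eg=0$ and $w\le5d$. Take $N=\lceil50Kd^3\rceil$. By Lemma B.1, $\|\Xi\|\le1$ w.o.p. and $g=O_*(1)$. A unit step gives $\Sigma_1^{-1}=I+\Xi/9$ and $\mu_1=-\Sigma_1g/3$. Since $\lambda^{-1}-1+\log\lambda\le0.008$ on $[8/9,10/9]$, we obtain $\Delta_1\le0.004d+o(d)$.

### B.5 Proofs of Theorem 3.3 and Proposition 3.4

*Item 1.* Assume inductively that $\mathcal L_t\ge-d\log\kappa+rt/256$. Since $r\le d$,
$$T\ge\operatorname{tr}\Sigma_t\ge\frac d\kappa\Big(1+\frac{rt}{256d}\Big)\ge\frac{r(t+1)}{256\kappa}.$$
By (8), $\zeta\ge(t+1)/\underline\varepsilon\ge1$, so $\varepsilon_t'\ge1/\zeta$. Then (6) gives $\varepsilon_t\ge1/(4\zeta)$, and (9) closes the induction. By (4), $r/256\ge d/\log^5d$ for large $d$.

*Item 2.* Assume inductively that $\mathcal L_t\ge-d\log\kappa$. Then $T\ge d/\kappa$ and $w\ge d/(2\kappa)$. Since $N=o(N_\star)$, (8) holds with $\underline\varepsilon=1$, and so $\zeta\ge1$.

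Let $\varepsilon^\circ\ge1/(4\zeta)$ be the step after backtracking, and let $M=I+\varepsilon^\circ(H-I)$. Algorithm 4 of [1] returns $\varepsilon=\min(\varepsilon^\circ,u/\hat v)$. Here $\hat v$ is the empirical standard deviation of the residuals of the damped fit, which are, up to a constant,
$$-W_i+\tfrac12Z_i^\top MZ_i+\varepsilon^\circ g^\top Z_i .\tag{11}$$

Since $M\succ0$ and $0\preceq\zeta I-\Xi\preceq2\zeta I$, expanding $\operatorname{tr}\{M(\zeta I-\Xi)\}\ge0$ gives
$$\varepsilon^\circ\|\Xi\|_F^2\le2\zeta d+\varepsilon^\circ\zeta\,(2T+\operatorname{tr}\Xi).$$
By (5) and (8), it follows that $\varepsilon^\circ\zeta\le8d/r$. Therefore $0\prec M\preceq(1+8d/r)I+A$.

W.o.p., the empirical root mean squares of $W_i$, $|Z_i|^2$ and $Z_i^\top AZ_i$ are $O(w)$, $O(d)$ and $O(T)$. The standard bound on the norm of a Gaussian matrix gives $\|N^{-1}\sum_iZ_iZ_i^\top\|\le9$ w.o.p. So the root mean square of $g^\top Z_i$ is at most nine times that of $W_i$. By (11), $\hat v\le K_1wd/r$ for some $K_1=K_1(\kappa)$.

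If $\varepsilon\ge1/(4\zeta)$, apply (9). Otherwise $\varepsilon=u/\hat v\ge ur/(K_1wd)$, and
$$\tfrac18\varepsilon\zeta^2r\ge\frac{uw}{8K_1K}\cdot\frac{d^2}{N+d\log^4d},\qquad b\le w\Big(\frac52\kappa+\frac{d^{3/4}}{\sqrt N}\Big).$$
For $d\le N\le cud^2$, with $c$ small and $d$ large, the first quantity exceeds $b+w$. Then (7) gives
$$\mathcal L_{t+1}-\mathcal L_t\ge\varepsilon w\ge\frac{ur}{K_1d}\ge\frac1{\log^5d}.\qquad∎$$

*Proposition 3.4.* Now $W_1$ is a quadratic polynomial of arbitrary sign. We still have $\|W_1\|_{L^n}\le nw$, $A=C^\top C$ and $T=\operatorname{tr}\Sigma$. Lemmas B.1 and B.2 therefore apply.

In place of $T\le2\kappa w$, use $T\le\sqrt{2d}\,w$, which follows from (3). By (4), inequality (8) holds when $N\le c\,\underline\varepsilon^2d^2$. The proof of Theorem 3.3(1) is unchanged.

The first term in (10) becomes $O(N/d)$. Its sum is $O(cd)$ when $tN\le cd^2$, so the proof of Theorem 3.1(2) also applies. ∎

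### B.6 Proof of Theorem 4.1(2)

Here $V=V_0+|x|^2/2$ with $V_0=(\beta-\frac12)d$. Thus $A=C^\top C$ and $T=\operatorname{tr}\Sigma$. Write $y=w/d$. Since $w\ge\mathbb EW_1\ge V_0+T/2$,
$$T\le d\,(2y-2\beta+1).$$
For large $d$ we also have $\ell\le2Kd$, $r\ge d/(2K)$ and $|\operatorname{tr}\Xi|=o(w)$. We choose $\delta\le\frac14$ below, depending only on $\alpha$ and $\beta$, and take $\varepsilon_0\le\delta$.

*Case $\varepsilon\zeta\le\delta$.* No halving occurs. Lemma B.2 and (5) give
$$\frac{\mathcal L_+-\mathcal L}{\varepsilon d}\ge1-\delta-(1+\delta)(2y-2\beta+1)-o(1)\,y+\big(\tfrac12-\delta-o(1)\big)\frac{y^2}{\alpha\beta}.$$
As $\delta\to0$ and $d\to\infty$, the coefficients of this quadratic tend to those of
$$2\beta-2y+\frac{y^2}{2\alpha\beta},$$
whose minimum is $2\beta(1-\alpha)$. For small $\delta$ and large $d$, the right-hand side is therefore at least $\beta(1-\alpha)$ for every $y$.

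*Case $\varepsilon\zeta>\delta$.* Then $\zeta>1$, and by (6) the step taken is at least $\delta/\zeta$. The braces in Lemma B.2 are at least $-3w+\delta\zeta r/8$.

By (4), $w/(\zeta r)\le\sqrt{2K\alpha\beta\varepsilon}$ for large $d$. For $\varepsilon_0$ small, we conclude that
$$\mathcal L_+-\mathcal L\ge\frac{\delta^2r}{16}\ge(1-\alpha)\beta\varepsilon d .$$

The bound on the divergence follows from Proposition 2.2. ∎

### B.7 Proof of Theorem 4.1(1)

We exhibit a set of states that contains $\bar\pi$ and that one iteration preserves w.o.p.

**The invariant set.** Put
$$s=4\beta/\alpha,\qquad\delta=\tfrac14\min\{1,\beta(1-1/\alpha)\},\qquad\bar\zeta=\sqrt{2Ks/\varepsilon}.$$
For a state with precision $\Lambda=\Sigma^{-1}$ and for $x\ge0$, define
$$G(x)=\tfrac1d\operatorname{tr}(\Lambda+xI)^{-1},\qquad\Phi(x,\gamma)=(1+x)\gamma-\tfrac s2(1-x\gamma)^2,\qquad F(x)=\Phi(x,G(x)).$$
Let $\mathcal K$ be the set of states satisfying:

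- (i) $\|\Sigma\|\le1+\bar\zeta$;
- (ii) $\operatorname{tr}\Lambda\le(1+\delta)d$;
- (iii) $\mu^\top\Lambda\mu\le\sqrt d$;
- (iv) $F(x)\le1+4\delta-\delta^2x$ for $0\le x\le3/\delta$.

The target $(0,I)$ belongs to $\mathcal K$, since $F\le1$ there.

Fix a state in $\mathcal K$. By (iv) at $x=0$, $\operatorname{tr}\Sigma/d=G(0)\le1+s/2+4\delta$. By (i) and (iii), $|\mu|^2=o(d)$ and
$$\operatorname{Var}W_1=\mu^\top\Sigma\mu+\tfrac12\|\Sigma\|_F^2=o(d^2).$$
Hence, for large $d$,
$$\frac{\mathbb EW_1}d\le\beta+\frac\beta\alpha+2\delta+o(1)\le2\beta-\delta,\qquad w\le2\beta d,\qquad\frac{\varepsilon w^2d}N\le s,\qquad\zeta\le\bar\zeta .\tag{12}$$
By (ii), $\log\det\Lambda\le\delta d$. Thus
$$\mathrm{KL}(q\mid\bar\pi)=\mathbb EW_1-\mathcal E+\tfrac12\log\det\Lambda\le\mathcal E .$$

Let $\Theta=\varepsilon(\Xi-I)$. On the event (5), $\|\Theta\|\le\varepsilon(1+\bar\zeta)\le\frac12$ for $\varepsilon_0$ small. No halving occurs, and (1) reads
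$$\Lambda_+=C^{-\top}(I+\Theta)C^{-1}+\varepsilon I .\tag{13}$$
It remains to check (i)–(iv) for the new state.

**Condition (i).** By (13),
$$\Lambda_+\succeq\{1-\varepsilon(1+\bar\zeta)\}\Lambda+\varepsilon I\succeq(1+\bar\zeta)^{-1}I .$$

**Condition (ii).** We have
$$\operatorname{tr}\Lambda_+=(1-\varepsilon)\operatorname{tr}\Lambda+\varepsilon d+\varepsilon\langle\Xi,A^{-1}\rangle .$$
Since $\|A^{-1}\|_F\le\operatorname{tr}\Lambda\le2d$, Lemma B.1(a) gives $\langle\Xi,A^{-1}\rangle=O_*(\sqrt d)$. This is at most $\delta d$ w.o.p.

**Condition (iii).** Let $m=C^{-1}\mu$ and $\xi=g-\mathbb Eg=g-C^\top\mu$. By (1) and (13),
$$\Lambda_+\mu_+=C^{-\top}\{(I+\Theta)m-\varepsilon\xi\},\qquad\Sigma_+\preceq C(I+\Theta)^{-1}C^\top .$$
Therefore
$$(\mu_+^\top\Lambda_+\mu_+)^{1/2}\le\{m^\top(I+\Theta)m\}^{1/2}+2\varepsilon|\xi| .$$
By Lemma B.1(a), $m^\top\Xi m\le|m|^2/2$ and $|\xi|\le d^{1/4}/8$ w.o.p. The right-hand side is then at most $(1-\varepsilon/4)d^{1/4}+\varepsilon d^{1/4}/4=d^{1/4}$.

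**Condition (iv).** Every state satisfies $xG(x)<1$, so $F(x)\le1+1/x$. Thus (iv) is automatic on $[1/\delta,3/\delta]$, and we fix $x\in[0,1/\delta]$. Below, the constants in $O(\cdot)$ depend only on $\alpha$ and $\beta$, and $d$ is large given $\varepsilon$.

Let $x_1=x+\varepsilon$ and $Q=(I+x_1A)^{-1}$. Since $A$ and $\Sigma$ have the same eigenvalues,
$$\tfrac1d\operatorname{tr}(AQ)=G(x_1),\qquad\tfrac1d\operatorname{tr}Q=1-x_1G(x_1),\qquad\tfrac1d\operatorname{tr}(AQ^2)=G(x_1)+x_1G'(x_1).$$
All three quantities are nonnegative and $O(1)$.

By (13), $G_+(x)=d^{-1}\operatorname{tr}\{A(Q^{-1}+\Theta)^{-1}\}$. Expand the inverse in powers of $Q^{1/2}\Theta Q^{1/2}$, whose norm is $O(\sqrt\varepsilon)$:
$$G_+(x)=G(x_1)-\tfrac1d\operatorname{tr}(AQ^2\Theta)+\tfrac1d\operatorname{tr}(AQ^2\Theta Q\Theta)+O(\varepsilon^{3/2}).$$
In the quadratic term, replacing $\Theta$ by $\varepsilon\Xi$ costs $O(\varepsilon^{3/2})$. By (i) and Lemma B.1(a, c), w.o.p.,
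$$\tfrac1d\operatorname{tr}(AQ^2\Xi)=o(1),\qquad\frac{\varepsilon^2}d\operatorname{tr}(AQ^2\Xi Q\Xi)=\varepsilon\cdot\frac{\varepsilon w^2d}N\cdot\frac{\operatorname{tr}(AQ^2)}d\cdot\frac{\operatorname{tr}Q}d+o(1).$$
These estimates hold simultaneously for all $x\in[0,1/\delta]$. Indeed, they hold on a regular grid of $d$ points, and on the event $\|\Xi\|\le\bar\zeta$ every term is Lipschitz in $x$ with a constant independent of $d$.

Put $k=1+s\{1-x_1G(x_1)\}\in[1,1+s]$. Using (12), we obtain
$$G_+(x)\le G(x_1)+\varepsilon k\{G(x_1)+x_1G'(x_1)\}+O(\varepsilon^{3/2}).$$

Let $x_2=(1+\varepsilon k)x_1$. By convexity of $G$, we have $G(x_1)+\varepsilon kx_1G'(x_1)\le G(x_2)$. Since $|xG'(x)|\le G(x)\le G(0)$, we also have $G(x_1)=G(x_2)+O(\varepsilon)$. Hence
$$G_+(x)\le\gamma+O(\varepsilon^{3/2}),\qquad\gamma=(1+\varepsilon k)G(x_2).$$
Both $xG_+(x)$ and $x\gamma$ lie in $[0,1]$. In that range $\Phi(x,\cdot)$ is increasing, with derivative $O(1)$. Therefore
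$$F_+(x)\le\Phi(x,\gamma)+O(\varepsilon^{3/2}).$$

Now expand $\Phi$ around $(x_2,G(x_2))$. At that point,
$$\partial_x\Phi=kG(x_2)+O(\varepsilon),\qquad\partial_\gamma\Phi=1+kx+O(\varepsilon).$$
The increments are
$$x-x_2=-\varepsilon(1+kx)+O(\varepsilon^2),\qquad\gamma-G(x_2)=\varepsilon kG(x_2).$$
The two first-order terms cancel, so $\Phi(x,\gamma)=F(x_2)+O(\varepsilon^2)$.

Finally, $x+\varepsilon\le x_2\le3/\delta$ for $\varepsilon_0$ small. Condition (iv) at $x_2$ gives
$$F_+(x)\le1+4\delta-\delta^2x-\delta^2\varepsilon+O(\varepsilon^{3/2})\le1+4\delta-\delta^2x,$$
after decreasing $\varepsilon_0(\alpha,\beta)$ once more.

Thus one iteration preserves $\mathcal K$ w.o.p. A union bound over the iterations completes the proof. ∎
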